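\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tX}{\widetilde X}

\begin{document}

\title{Kernel intensity estimation with spatial covariates beyond the Poisson assumption: mean squared error and a half-window bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known expansion of the mean squared error of the covariate-based kernel intensity estimator, and the bootstrap built on it, assume a Poisson process. We obtain the expansion for clustered and repulsive processes whose cumulants satisfy a tree bound, with smooth or rough covariates. Interaction contributes an explicit first-order term. For planar processes that interact at the scale of the distance between neighbouring events, the Poisson formula remains valid if and only if the roughness index of the covariate is below $2/5$. We then introduce a bootstrap that cuts each level set of the covariate in two. It estimates the mean integrated squared error from one realisation, with no model for the interaction and no block length. Two bandwidth selectors follow, both satisfying an oracle inequality with leading constant one. The results apply to Neyman--Scott, log-Gaussian Cox and determinantal processes.
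\end{abstract}

\section{Introduction}

Patterns of trees, wildfires or disease cases usually show two features together. The abundance of events changes with the environment, and nearby events attract or repel each other. The first feature is described by the intensity function, and kernel smoothing has been the usual nonparametric way to estimate it since \citet{Diggle}.

When the intensity is a function of an observed covariate, the smoothing can be done in the covariate space \citep{Guan,Baddeley}. For this setting \citet{Borrajo} derived the mean squared error (MSE), its integrated version (MISE), a smooth bootstrap and bandwidth selectors. Their theory requires a Poisson process and a differentiable covariate with non-zero gradient.

Later work has dealt mainly with rates of convergence. \citet{Giordano} and \citet{Yara} treat Bayesian and likelihood estimators for processes that are Poisson given the covariate, and \citet{Biscio} obtain rates for purely random forests. For smoothing in the spatial coordinates, \citet{Lieshout} gives exact leading terms without a Poisson assumption. She superposes independent copies of a fixed process, and the interaction then disappears from the leading term. \citet{CvL} and \citet{CMB} propose bandwidth rules that do not presuppose a Poisson process. We know of no rule for the covariate-based estimator that has been proved asymptotically optimal when interaction affects the leading term. The difficulty also shows in practice: \citet{Biscio} report that out-of-bag validation can fail on strongly clustered patterns.

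Related questions have been studied for dependent samples. Ordinary cross-validation can remain optimal when dependence has no first-order effect \citep{HartVieu}. Otherwise the classical remedies need a suitable gap or block length \citep{ChuMarron,HLP}, or known independent groups \citep{Rice,Shimizu}. \citet{Shimizu} finds an additional variance term for growing clusters. For densities of continuous-time processes, \citet{Blanke} show that the roughness of the paths determines how densely one may sample while keeping the rate for independent data.

In this paper we remove the Poisson and differentiability assumptions from the theory of \citet{Borrajo}. We identify the term that interaction adds to the MSE, and we find the roughness threshold at which it appears. When it is present, the Poisson bandwidth can lose a power of the sample size. We repair this by using the replication contained in the model. The intensity is constant along each level set of the covariate, so the two halves of a level set estimate the same number, and their difference is pure noise. Integration over the levels then makes a single split sufficient.

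Section 2 recalls the estimator and the Poisson expansion. Section 3 gives the expansion under interaction. The bootstrap is presented in Section 4, and the selectors in Section 5. Section 6 verifies the conditions for standard models, and Section 7 concludes. Proofs are collected in Appendices A to D.

\section{Kernel intensity estimation}

Let $X=\{X_1,\dots,X_N\}$ be a point process in a bounded open set $W\subset\R^d$, and let $Z:W\to\R$ be a known Borel function. We suppose that $X$ has intensity
\[
\lambda(u)=\rho(Z(u)),\qquad u\in W,
\]
and that $Z$ has an occupation density $g$, so that $\int_W\psi(Z(u))\,du=\int\psi g$ for bounded Borel $\psi$. This is the function $g^\star$ of \citet{Borrajo}. Put $Z_i=Z(X_i)$, $m=EN$, $\theta=\rho/m$ and $f=\theta g$. With $K_h=h^{-1}K(\cdot/h)$, the estimator of \citet{Baddeley} and its two normalised forms are
\[
\hat\rho_h(z)=\sum_{i=1}^N\frac{K_h(z-Z_i)}{g(Z_i)},\qquad
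\hat\theta_h=\frac{\hat\rho_h}{m},\qquad
\hat f_h=\frac{g\,\hat\rho_h}{N}1_{\{N\ne0\}} .
\]
Terms with zero numerator are taken to be zero.

Write $\mu_2=\int x^2K(x)\,dx$, $R(K)=\int K^2$ and $\MSE(h,z)=E(\hat f_h(z)-f(z))^2$. For a Poisson process, as $m\to\infty$, $h\to0$ and $mh\to\infty$, Theorem 3.1 of \citet{Borrajo} gives
\begin{equation}\label{poisson}
\MSE(h,z)=\frac{h^4}{4}\mu_2^2\,(\theta''g)^2(z)+\frac{f(z)R(K)}{mh}+o\Big(h^4+\frac1{mh}\Big).
\end{equation}

Integrated errors need a weight, even for Poisson processes. For example, if $\rho$ is constant and $Z(u)=u_1+u_2$ on the unit square, then $g(y)=y$ for $0<y<1$, and $\Var\hat\rho_h(z)=\infty$ whenever $K_h(z)>0$. We therefore fix a compact interval $I_0$ and a bounded Borel weight $\omega\ge0$ that vanishes outside $I_0$, with $\int\omega>0$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\omega(z)\,dz)$. Define $\ISE(h)=\|\hat\theta_h-\theta\|^2$ and
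\[
\MISE(h)=B(h)+V(h),\qquad B(h)=\|K_h*\theta-\theta\|^2,\qquad V(h)=\int\omega\,\Var\hat\theta_h .
\]
Since $E\hat\theta_h=K_h*\theta$, this is the mean of $\ISE(h)$. The choice $\omega=g1_{I_0}$ gives, up to the factor $m^2$, the squared error of the estimated intensity map over $Z^{-1}(I_0)$.

\section{A theoretical framework for interacting processes}

We use infill asymptotics: $W$ and $Z$ are fixed, and $X$ runs through a sequence of processes with $m\to\infty$. The letters $c,C$ denote positive constants that do not depend on $m$ or $h$. Bandwidths are at most a fixed $h_0\le 1$, and we set $I=I_0+[-2h_0,2h_0]$ and $W_I=Z^{-1}(I)$.

Let $c_k$ be the factorial cumulant density of order $k$ of $X$. Thus $1+c_2(u,v)/\{\lambda(u)\lambda(v)\}$ is the pair correlation function. Our conditions are the following.
\begin{itemize}
\item[(A.1)] $K$ is a symmetric Lipschitz probability density on $\R$ that vanishes outside $[-1,1]$.
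\item[(A.2)] $c\le g\le C$ on $I$, and $\theta\le C$.
\item[(A.3)] There are a symmetric function $w=w_m\ge0$ on $W^2$ and constants $C_k$ such that, for every $k\ge2$,
\[
|c_k(u_1,\dots,u_k)|\le C_k\,m\sum_{\mathcal T}\prod_{\{i,j\}\in\mathcal T}w(u_i,u_j),
\]
where $\mathcal T$ runs over the trees on $\{1,\dots,k\}$.
\item[(A.4)] $\theta$ does not depend on $m$ and is twice continuously differentiable on $I$.
\end{itemize}
Tree bounds such as (A.3) come from statistical mechanics \citep{Duneau}. They involve no stationarity. Put
\[
a=1+\sup_u\int_Ww(u,v)\,dv,\qquad \eps=\frac am .
\]
One may think of $a$ as a cluster size, which is allowed to diverge, and of $\eps$ as the parametric rate. A Poisson process has $w=0$ and $a=1$.

To obtain explicit constants we shall also consider pair correlations that are invariant under translations:
\begin{equation}\label{pcf}
\frac{c_2(u,v)}{\lambda(u)\lambda(v)}=\frac{\tau}{mr^d}\,\gamma\Big(\frac{v-u}{r}\Big).
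\end{equation}
Here $\gamma\in L^1(\R^d)$ is fixed and even, the range $r=r_m$ tends to zero, and the strength $\tau=\tau_m\ge0$ is arbitrary. We combine \eqref{pcf} with two types of covariate. Each has a roughness index $H$ and a limiting increment $\Delta_{z,t}$ at level $z$ in the direction $t\in\R^d$.
\begin{itemize}
\item[(S)] \emph{Smooth covariates.} $Z$ is $C^1$ on a neighbourhood of $\overline W$, and almost every $z\in I$ is regular. A level $z$ is regular if $\nabla Z\neq0$ on $\overline W\cap\{Z=z\}$ and $\partial W\cap\{Z=z\}$ has surface measure zero. We use the version $g(z)=\int_{W\cap\{Z=z\}}|\nabla Z|^{-1}dS$. Let $P_z$ be the probability measure on $W\cap\{Z=z\}$ proportional to $|\nabla Z|^{-1}dS$. We set $H=1$ and $\Delta_{z,t}=\nabla Z(U)\cdot t$, with $U\sim P_z$.
\item[(G)] \emph{Rough covariates.} $d\ge2$, and $Z$ is a continuous path of the centred Gaussian field with covariance $\exp(-|u-v|^{2H})$, $0<H<1$. We let $\Delta_{z,t}\sim N(0,2|t|^{2H})$.
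\end{itemize}
In case (G), $g$ is almost surely continuous (Appendix A). Risks are then conditional on $Z$, the sequences $h$ and $r$ are non-random, and remainders are understood in probability with respect to $Z$, on the event that (A.2) holds. Up to rescaling, $H=1/2$ is the exponential covariance used in the simulations of \citet{Borrajo}.

With $L=K*K$, define
\[
\Psi(z,\alpha)=\int_{\R^d}E\,L(\alpha\Delta_{z,t})\,\gamma(t)\,dt,\qquad \alpha\ge0 .
\]
This function is continuous in $\alpha$, and $\Psi(z,0)=R(K)\int\gamma$. It tends to zero as $\alpha\to\infty$, because $\Delta_{z,t}\ne0$ almost surely for almost every $t$.

\begin{theorem}\label{th:mse}
Assume (A.1) to (A.4). Let $z\in I_0$ be a continuity point of $g$, let $h\to0$, and put
\[
J(h,z)=\frac hm\iint_{W^2} K_h(z-Z(u))K_h(z-Z(v))\,c_2(u,v)\,du\,dv .
\]
(a) If $a/(mh)\to0$, then
\[
\MSE(h,z)=\frac{h^4}{4}\mu_2^2\,(\theta''g)^2(z)+\frac{f(z)R(K)+J(h,z)}{mh}+o\Big(h^4+\frac a{mh}\Big).
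\]
(b) Suppose that \eqref{pcf} holds. In case (G), and in case (S) with $z$ regular,
\[
J(h,z)=\tau\,\theta(z)f(z)\,\Psi(z,r^H/h)+o(\tau).
\]
\end{theorem}

For a Poisson process $J=0$, and (a) gives \eqref{poisson} with no differentiability of $Z$ or $g$. Part (b) says that interaction matters when $r^H$, the variation of the covariate across a cluster, is not large compared with the bandwidth. This gives a sharp threshold.

\begin{corollary}\label{cor:threshold}
In the setting of Theorem \ref{th:mse}(b), let $d=2$, $r=m^{-1/2}$, $h\asymp m^{-1/5}$ and $a=O(1)$. Suppose that $\tau>0$ is fixed, that $\gamma$ has constant sign with $\int\gamma\ne0$, and that $f(z)>0$. Then \eqref{poisson} holds if and only if $H<2/5$. For $H>2/5$, and in particular for smooth covariates, its variance term must be multiplied by $1+\tau\theta(z)\int\gamma$.
\end{corollary}

We turn to the integrated error and the optimal bandwidth.

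\begin{corollary}\label{cor:mise}
Assume (A.1) to (A.4), \eqref{pcf} with $a=O(1+\tau)$, and either (S) or (G). As $h\to0$,
\[
\MISE(h)=\frac{h^4}{4}\mu_2^2\|\theta''\|^2+\frac1{mh}\int\frac{\omega\theta}{g}\big\{R(K)+\tau\theta\,\Psi(\cdot,r^H/h)\big\}+o\Big(h^4+\frac{1+\tau}{mh}\Big).
\]
Suppose also that $\|\theta''\|>0$, $r^Hm^{1/5}\to0$ and $\tau/m\to0$, and define
\[
h_P=\Big(\frac{R(K)\int\omega\theta/g}{m\mu_2^2\|\theta''\|^2}\Big)^{1/5},\qquad
\Lambda=1+\tau\,\frac{\int\omega\theta^2/g}{\int\omega\theta/g}\int\gamma .
\]
If $\Lambda\ge c(1+\tau)$, the leading terms, with $r^H/h$ replaced by zero, are minimised by $h_{\mathrm{AMISE}}=\Lambda^{1/5}h_P$, and
\[
\frac{\MISE(h_P)}{\MISE(h_{\mathrm{AMISE}})}\sim\frac{1+4\Lambda}{5\Lambda^{4/5}} .
\]
\end{corollary}

The bandwidth $h_P$ is the target of a Poisson bootstrap. The last expression exceeds one unless $\Lambda=1$, and it diverges with $\Lambda$. A different resampling scheme is therefore needed.

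\section{Half-window bootstrap method}

The method rests on a division of every level set into two parts of equal mass.
\begin{itemize}
\item[(A.5)] There is a fixed Borel function $s:W\to\{-1,1\}$ with $\int_{W_I}s(u)\psi(Z(u))\,du=0$ for every bounded Borel $\psi$.
\end{itemize}
The function $s$ is computed from the covariate alone. Typically one cuts each level set at the median of one spatial coordinate. No regularity of the cut is required.

Draw a uniform random sign $\xi$, retain the events with $s(X_i)=\xi$, and count each of them twice. The estimator computed from this half-sample is $\hat\theta_h+\xi D_h$, where
\[
D_h(z)=\frac1m\sum_{i=1}^Ns(X_i)\frac{K_h(z-Z_i)}{g(Z_i)} .
\]
Half-sampling goes back to \citet{McCarthy}. To reproduce the bias we centre the fluctuation at a smoothed pilot estimate, as in \citet{Cao} and \citet{Borrajo}. Let $\tilde\theta_b$ be defined like $\hat\theta_b$, with a non-random bandwidth $b$ and a $C^2$ kernel satisfying (A.1). The bootstrap replicate is $\hat\theta^*_h=K_h*\tilde\theta_b+\xi D_h$, and its risk is available without simulation:
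\[
\MISE^*(h)=E^*\|\hat\theta^*_h-\tilde\theta_b\|^2=\|K_h*\tilde\theta_b-\tilde\theta_b\|^2+\|D_h\|^2 .
\]

Only pairs of events with similar covariate values affect the variance. Accordingly, put
\begin{gather*}
\mathcal S_h=\{(u,v)\in W_I^2:|Z(u)-Z(v)|\le2h\},\\
a(h)=1+\sup_{u\in W,\,z\in\R}\int_{W_I}w(u,v)1_{\{|Z(v)-z|\le2h\}}\,dv\ \le\ a .
\end{gather*}
Conditions (A.1) to (A.3) imply $V(h)\le Ca(h)/(mh)$; see \eqref{Vbound}. We add two conditions.
\begin{itemize}
\item[(A.6)] For each $\delta>0$ and each sequence $h\to0$, $\iint_{\mathcal S_h}1_{\{|u-v|>\delta\}}w(u,v)\,du\,dv=o(a(h))$.
\item[(A.7)] $V(h)\ge c\,a(h)/(mh)$ for $0<h\le h_0$, and $\eps=O(m^{-\eta_0})$ for some $\eta_0>0$.
\end{itemize}
Condition (A.6) says that the range of interaction is small compared with the window. It may shrink arbitrarily slowly, and the method uses no bound on it. Condition (A.7) says that the variance does not degenerate and that there are many clusters.

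\begin{theorem}\label{th:boot}
Assume (A.1) to (A.3) and (A.5) to (A.7), and let $\eta>0$. Then
\[
\sup_{m^{-2}\le h\le h_0}\frac{\big|\,\|D_h\|^2-V(h)\big|}{V(h)+m^\eta\eps}\xrightarrow{P}0 .
\]
Suppose in addition that (A.4) holds, that $B(h)\ge ch^4$ on $(0,h_0]$, that $b\to0$ and that $\eps/b^5\to0$. Then
\[
\sup_{m^{-2}\le h\le h_0}\frac{|\MISE^*(h)-\MISE(h)|}{\MISE(h)+m^\eta\eps}\xrightarrow{P}0 .
\]
\end{theorem}

Under (A.4), the bound on $B$ holds when $\|\theta''\|>0$ and $h_0$ is small enough. A pilot of order $1/\log m$ is admissible whatever the interaction. The term $m^\eta\eps$ is arbitrarily close to the parametric rate, and Proposition \ref{pr:models} gives conditions under which it can be deleted.

\section{Data-driven bandwidth selection}

Our first selector, $\hat h_{\mathrm{Boot}}$, minimises $m^2\MISE^*(h)$ over $[1/N,h_0]$. This criterion does not involve the unknown $m$. The second selector, $\hat h_{\mathrm{CV}}$, needs no pilot. It minimises, over the same interval,
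\[
\mathrm{CV}(h)=\|\hat\rho_h\|^2-4\sum_{(i,j):\,s(X_i)\ne s(X_j)}\frac{\omega(Z_i)K_h(Z_i-Z_j)}{g(Z_i)g(Z_j)} ,
\]
where the sum is over ordered pairs. This is least-squares cross-validation in which each event is compared only with the opposite half of the window.

The next result is an analogue, under unknown interaction, of the optimality theorem of \citet{Stone}. Its first assertion requires no smoothness of $Z$, $g$ or $\theta$, and it allows $\theta$ to vary with $m$.

\begin{theorem}\label{th:select}
Assume (A.1) to (A.3) and (A.5) to (A.7). For every $\eta>0$, the selector $\hat h=\hat h_{\mathrm{CV}}$ satisfies
\begin{equation}\label{oracle}
\MISE(\hat h)\le(1+o_P(1))\min_{1/N\le h\le h_0}\MISE(h)+o_P(m^\eta\eps),
\end{equation}
and the same inequality with $\ISE$ in place of $\MISE$. Under the additional assumptions of Theorem \ref{th:boot}, both inequalities also hold for $\hat h_{\mathrm{Boot}}$.
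\end{theorem}

The two geometric conditions cannot be dispensed with by using another method.

\begin{proposition}\label{pr:sharp}
Delete either (A.5) or (A.6) from the first assertion of Theorem \ref{th:select}. Then there are $W$, $Z$, $\omega$ and $h_0$ for which no selector with values in $(0,h_0]$ satisfies \eqref{oracle} for all $\eta>0$ and all sequences of processes obeying the remaining conditions.
\end{proposition}

\section{Cluster, Cox and determinantal processes}

The three families below satisfy \eqref{pcf}, and they satisfy (A.3) with
\begin{equation}\label{w}
w(u,v)=\tau r^{-d}(1+|u-v|/r)^{-d-1},
\end{equation}
so that $a=O(1+\tau)$. For the models and their moment densities see \citet{MW} and \citet{LMR}. In each case $\Gamma$ is a fixed continuous function with $|\Gamma(t)|\le C(1+|t|)^{-d-1}$, and $\lambda\le Cm$ by (A.2).

\emph{Neyman--Scott processes.} Let $\Gamma$ be a probability density and $\Pi$ a Poisson process of rate $m/\tau$ on $\R^d$. The Cox process driven by $\lambda(u)(\tau/m)\sum_{p\in\Pi}r^{-d}\Gamma((u-p)/r)$ has
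\[
c_k(u_1,\dots,u_k)=(\tau/m)^{k-1}\int\prod_{i=1}^k\lambda(u_i)\,r^{-d}\,\Gamma\Big(\frac{u_i-p}{r}\Big)\,dp .
\]
Split the integral according to the point $u_i$ nearest to $p$. There $|u_j-p|\ge|u_j-u_i|/2$, which gives (A.3) with star-shaped trees. Here $\gamma(t)=\int\Gamma(x)\Gamma(x+t)\,dx$.

\emph{Log-Gaussian Cox processes.} Let the Gaussian field have covariance $\Gamma((u-v)/r)$. Then \eqref{pcf} holds with $\gamma=e^\Gamma-1$ and $\tau=mr^d$. The ratio $c_k/\prod_i\lambda(u_i)$ is the sum, over connected graphs on $\{1,\dots,k\}$, of the products of $\gamma((u_i-u_j)/r)$ along the edges. Retaining a spanning tree of each graph gives (A.3).

\emph{Determinantal processes.} Let $\Gamma$ be a correlation function with spectral density $\widehat\Gamma$, and take the kernel $\{\lambda(u)\lambda(v)\}^{1/2}\Gamma((u-v)/r)$. Put $\tau=mr^d$ and impose the usual existence condition $\tau\sup\theta\,\sup\widehat\Gamma\le1$. Here $\gamma=-\Gamma^2$. Up to sign, $c_k$ is a sum of cyclic products of the kernel, and deleting one edge from each cycle gives (A.3). Since $\widehat\Gamma$ is a continuous probability density, $\int\Gamma^2=\int\widehat\Gamma^2<\sup\widehat\Gamma$. Hence condition (i) below always holds for these processes.

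\begin{proposition}\label{pr:models}
(a) Condition (A.5) holds if, for $U$ uniform on $W$, the law of $U$ given $Z(U)=z$ has no atoms for almost every $z\in I$. This is so in cases (S) and (G) when $d\ge2$.

(b) Assume (A.1) to (A.3), \eqref{pcf} and \eqref{w}, with $\theta\ge c$ on $I$. Then (A.6) and (A.7) hold in each of the following situations:
\begin{itemize}
\item[(i)] $\tau=O(1)$ and $\tau\sup\theta\int\max(-\gamma,0)\le1-c$, with any covariate and any $r\to0$;
\item[(ii)] $Z$ is $C^1$ near $\overline W$ with $\nabla Z\ne0$ on $\overline W\cap Z^{-1}(I)$, $\gamma\ge0$, $\gamma\ge c$ near the origin, and $r+\tau/m=O(m^{-\eta_0})$ for some $\eta_0\in(0,1)$.
\end{itemize}
If moreover $B(h)\ge ch^4$ on $(0,h_0]$, then $\inf_h\MISE(h)\ge cm^\eta\eps$ for some $\eta>0$.
\end{proposition}

When the last conclusion holds, Theorems \ref{th:boot} and \ref{th:select} become
\[
\sup_{m^{-2}\le h\le h_0}\Big|\frac{\MISE^*(h)}{\MISE(h)}-1\Big|\xrightarrow{P}0,\qquad
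\frac{\ISE(\hat h)}{\min_{1/N\le h\le h_0}\ISE(h)}\xrightarrow{P}1 .
\]
As an illustration, take a planar log-Gaussian Cox process with $r=m^{-1/4}$ that satisfies (ii), and a fixed $C^2$ function $\theta$ with $B(h)\ge ch^4$. In case (S), Corollary \ref{cor:mise} shows that the Poisson bandwidth has risk of order $m^{-3/10}$. Both selectors of Section 5 attain the order $m^{-2/5}$.

\section{Conclusions}

We have extended the error expansion of the covariate-based kernel estimator to interacting processes, and determined when the Poisson formula remains correct. One split of the level sets is enough to estimate the integrated risk and to choose an asymptotically optimal bandwidth.

The results are asymptotic. They concern compactly supported kernels and a scalar covariate, on a range where its occupation density is bounded above and below. The bootstrap estimates the integrated error and is not meant for the error at a single level. Condition (A.7) excludes processes so regular that the leading variance term cancels, and finding the next term for them is a natural further problem.

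\section*{Appendix A - Tools for cumulants and covariates}

Write $X(\varphi)=\sum_i\varphi(X_i)$ and $\tX=X-\lambda(u)\,du$. We denote the $L^q$ norm of a random variable by $\|\cdot\|_q$ and its cumulants by $\kappa_k$.

The cumulant measure of order $k$ of $X$ is a sum over the partitions of $\{1,\dots,k\}$. Each term is the factorial cumulant measure with one variable per block, placed on the corresponding diagonal \citep[Chap.~5]{DVJ}. For $k\ge2$, $\tX$ has the same cumulant measures as $X$. Put $\bar w(u,dv)=\delta_u(dv)+w(u,v)\,dv$, a kernel of total mass at most $a$. By (A.3) and $\lambda\le Cm$, the total variation of the cumulant measure of order $k$ is dominated by a constant times the sum over trees of
\begin{equation}\label{tree}
m\,du_o\prod_{i\to j}\bar w(u_i,du_j),
\end{equation}
where the edges are directed away from a root $o$. Since $w$ is symmetric, the measure \eqref{tree} does not depend on the choice of root.

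\begin{lemma}\label{lem:mom}
Assume (A.2), (A.3) and $\eps\le1$, and let $q\ge2$ be even.

(i) If $|\varphi|\le1$, then $\Var\{m^{-1}\tX(\varphi)\}\le C\eps\int\varphi^2$ and
\[
\|m^{-1}\tX(\varphi)\|_q\le C_q\Big\{\Big(\eps\int\varphi^2\Big)^{1/2}+\eps\Big\}.
\]

(ii) If $|F|\le1_{\mathcal S_h}$, $Q=(m^2h)^{-1}\iint F\,d\tX\,d\tX$ and $\bar V=a(h)/(mh)$, then
\[
\|Q-EQ\|_q\le C_q\{(\eps\bar V)^{1/2}+\eps^{1/2}\bar V+\eps\}.
\]
\end{lemma}

\begin{proof}
Suppose that a centred variable has $|\kappa_k|\le Cxy^{k-1}$ for $2\le k\le q$. Its $q$th moment is then at most $C\sum_{1\le l\le q/2}x^ly^{q-l}$, so its $L^q$ norm is at most $C\{(xy)^{1/2}+y\}$.

(i) Bound $\prod_i|\varphi(u_i)|$ by $\varphi(u_1)^2+\varphi(u_2)^2$, and root \eqref{tree} at $1$ or $2$ accordingly. This gives $|\kappa_k(\tX(\varphi))|\le Cma^{k-1}\int\varphi^2$. Take $x=\int\varphi^2$ and $y=\eps$.

(ii) We use the formula of \citet{LS} for cumulants of products. It expresses $\kappa_k(\iint F\,d\tX\,d\tX)$ as a sum over partitions of $\{1,\dots,2k\}$. Each term is the integral of $\prod_{i=1}^kF(u_{2i-1},u_{2i})$ against the product of the cumulant measures of the blocks. Only those partitions occur whose blocks are connected by the pairs $\{2i-1,2i\}$. Singletons do not occur, since $\tX$ is centred.

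Fix such a partition, with $l\le k$ blocks, and a tree on each block. List the variables as follows. Start with any block and any root, and list that block so that each vertex comes after its parent. Next choose an unlisted vertex whose partner in its pair has been listed; one exists by connectedness. Make it the root of its block, list that block, and continue.

Attach the factor $1_{\mathcal S_h}$ of each pair to the later member of the pair, and integrate in reverse order. The roots of all blocks but the first are later members, and each contributes at most $Cmh$, by (A.2). Each of the other $k-l+1$ later members contributes at most $a(h)$. The first root contributes $m|W|$, and each of the other $k-1$ earlier members contributes at most $a$. The contribution to $|\kappa_k(Q)|$ is therefore at most a constant times
\[
(m^2h)^{-k}\,m\,(mh)^{l-1}a(h)^{k-l+1}a^{k-1}=\bar V^{k-l+1}\eps^{k-1}\le\bar V\{\eps(1+\bar V)\}^{k-1}.
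\]
Take $x=\bar V$ and $y=\eps(1+\bar V)$.
\end{proof}

In case (G) we use the Fourier method for occupation densities \citep{GH}. We have
\begin{equation}\label{fourier}
E\Big|\int_We^{ixZ(u)}du\Big|^2\le\iint_{W^2} e^{-cx^2|u-v|^{2H}}du\,dv\le C(1+|x|)^{-d/H}.
\end{equation}
Since $d/(2H)>1$, the Fourier transform of the occupation measure is almost surely integrable. Hence $g$ exists and is bounded and continuous.

The Gaussian part of the next lemma is a version, localised at one level, of the averaging of small increments studied by \citet{AW}.

\begin{lemma}\label{lem:cov}
Let $h,r\to0$ and $\alpha_m=r^H/h$, and put
\[
j_m(z,t)=\frac1h\int_W1_W(u+rt)\,K\Big(\frac{Z(u)-z}{h}\Big)K\Big(\frac{Z(u+rt)-z}{h}\Big)du .
\]
For almost every $t$, $j_m(z,t)-g(z)EL(\alpha_m\Delta_{z,t})\to0$. This holds at every regular $z\in I_0$ in case (S), and at every $z$, in probability, in case (G).
\end{lemma}

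\begin{proof}
By symmetry of $K$, $\int K(y)K(y+x)\,dy=L(x)$.

\emph{Case (S).} Consider the image of $h^{-1}1_{\{u\in W,\,|Z(u)-z|\le h\}}du$ under $u\mapsto(y,u)$, where $y=(Z(u)-z)/h$. It converges weakly on $[-1,1]\times\overline W$ to $g(z)\,dy\otimes P_z$. To see this, take a partition of unity near the level set, use $Z$ as one of the local coordinates, and apply dominated convergence. The indicator of $W$ converges almost everywhere because the level set meets $\partial W$ in a null set. The same argument shows that $g$ is continuous at $z$.

By passing to subsequences, assume $\alpha_m\to\alpha\in[0,\infty]$. The integrand of $j_m$ is bounded and equals
\[
1_W(u+rt)\,K(y)\,K\big(y+\alpha_m\{\nabla Z(u)\cdot t+o(1)\}\big),
\]
with the $o(1)$ uniform in $u$. If $\alpha<\infty$, it tends to $K(y)K(y+\alpha\nabla Z(u)\cdot t)$, uniformly for $u$ in compact subsets of $W$. If $\alpha=\infty$, it tends to zero uniformly for $u$ in compact subsets of $\{u\in W:\nabla Z(u)\cdot t\ne0\}$. By Fubini's theorem, this open set has $P_z$-probability one for almost every $t$. In both cases $j_m(z,t)$ and $g(z)EL(\alpha_m\Delta_{z,t})$ have the same limit.

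\emph{Case (G).} Fix $t\ne0$. Deleting the factor $1_W(u+rt)$ changes $j_m$ by a quantity whose mean is at most $C|\{u\in W:u+rt\notin W\}|\to0$. Put
\[
\Delta(u)=\frac{Z(u+rt)-Z(u)}{r^H},\qquad
F_m(y,x)=K(y)\{K(y+\alpha_mx)-EK(y+\alpha_m\Delta_{z,t})\}.
\]
The functions $F_m$ are uniformly bounded and vanish for $|y|>1$. Moreover $\int F_m(y,x)p_t(x)\,dx=0$, where $p_t$ is the density of $\Delta_{z,t}$.

Let $\Phi(u)=h^{-1}F_m((Z(u)-z)/h,\Delta(u))$. The density $p_{u,v}$ of $(Z(u),Z(v))$ is bounded by $C|u-v|^{-H}$. Hence $|E\Phi(u)\Phi(v)|\le C|u-v|^{-H}$, which is integrable on $W^2$. For fixed $u\ne v$,
\begin{gather*}
\Var\Delta(u)\to2|t|^{2H},\qquad \Cov(Z(u),\Delta(u))=O(r^H),\\
\Cov(Z(v),\Delta(u))=O(r^{1-H}),\qquad \Cov(\Delta(u),\Delta(v))=O(r^{2-2H}).
\end{gather*}
The density of $(Z(u),Z(v),\Delta(u),\Delta(v))$ at $(z+hy,z+hy',x,x')$ therefore converges in $L^1([-1,1]^2\times\R^2)$ to $p_{u,v}(z,z)p_t(x)p_t(x')$. Thus $E\Phi(u)\Phi(v)\to0$, and dominated convergence gives $E(\int_W\Phi)^2\to0$. Consequently
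\[
j_m(z,t)=\int K(y)\,EK(y+\alpha_m\Delta_{z,t})\,g(z+hy)\,dy+o_P(1),
\]
and the continuity of $g$ completes the proof.
\end{proof}

\section*{Appendix B - Proof of Theorem \ref{th:mse} and its corollaries}

For $z\in I_0$ put
\[
k_h(z,u)=\frac{K_h(z-Z(u))}{g(Z(u))},\qquad \theta_h=K_h*\theta,\qquad e_h(z)=\hat\theta_h(z)-\theta_h(z)=\frac1m\tX(k_h(z,\cdot)).
\]
By the definition of $c_2$,
\begin{equation}\label{var}
\Var\hat\theta_h(z)=\frac1m\Big(K_h^2*\frac\theta g\Big)(z)+\frac1{m^2}\iint k_h(z,u)k_h(z,v)c_2(u,v)\,du\,dv .
\end{equation}
With $|c_2|$ in place of $c_2$, the last term is $O(\eps/h)$ uniformly in $z$. At a continuity point of $g$, we may therefore replace $g(Z(u))$ and $g(Z(v))$ by $g(z)$ at a cost $o(\eps/h)$. With $\zeta=g(z)e_h(z)$, this gives
\begin{equation}\label{varzeta}
E\zeta^2=\frac{f(z)R(K)+J(h,z)}{mh}+o(\eps/h).
\end{equation}
Taylor's formula gives $\theta_h-\theta=\frac12h^2\mu_2\theta''+o(h^2)$ uniformly on $I_0$.

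\emph{Part (a).} It remains to deal with the random denominator $N$. Put $\bar f=g(z)\theta_h(z)$ and $\nu=N/m-1$. Since $\eps/h\to0$, Lemma \ref{lem:mom}(i) gives $\|\nu\|_4=O(\eps^{1/2})$ and $\|\zeta\|_4=O((\eps/h)^{1/2})$. On $\{|\nu|\le1/2\}$ we have $\hat f_h(z)=(\bar f+\zeta)/(1+\nu)$, and always $0\le\hat f_h(z)\le C/h$. Hence
\[
|\hat f_h(z)-\bar f-\zeta|\le2|\nu|(\bar f+|\zeta|)+Ch^{-1}1_{\{|\nu|>1/2\}} .
\]
As $P(|\nu|>1/2)=O(\eps^2)$, the right side has $L^2$ norm $O(\eps^{1/2}+\eps/h)=o((\eps/h)^{1/2})$. Thus
\[
\MSE(h,z)=(\bar f-f(z))^2+E\zeta^2+o(h^4+\eps/h),
\]
which proves (a).

\emph{Part (b).} Substitute $v=u+rt$ in the definition of $J$. Since $\theta$ is continuous and $0\le j_m\le C\sup_Ig$,
\[
J(h,z)=\tau\theta(z)^2\int j_m(z,t)\gamma(t)\,dt+o(\tau).
\]
Now apply Lemma \ref{lem:cov} and dominated convergence. In case (G), apply dominated convergence to the expectation of the bounded variable
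\begin{equation}\label{bounded}
|j_m(z,t)-g(z)EL(\alpha_m\Delta_{z,t})|\,/\,(1+\sup g).
\end{equation}

\emph{Corollary \ref{cor:threshold}.} By the theorem, \eqref{poisson} holds if and only if $\Psi(z,r^H/h)\to0$. Here $r^H/h\asymp m^{1/5-H/2}$. If $H<2/5$, this diverges and $\Psi\to0$. If $H>2/5$, it tends to zero and $\Psi\to R(K)\int\gamma\neq0$. If $H=2/5$, it is bounded and we are in case (G). Then $EL(\alpha\Delta_{z,t})>0$ for all $\alpha$ and $t$, so $|\Psi(z,\cdot)|$ is bounded away from zero on bounded sets.

\emph{Corollary \ref{cor:mise}.} Formula \eqref{varzeta} and part (b) hold for almost every $z\in I_0$, and neither uses $\eps/h\to0$. The quantity $mh\Var\hat\theta_h(z)/(1+\tau)$ is uniformly bounded, so we may integrate the expansion in $z$. In case (G), we integrate the expectation of \eqref{bounded} in $z$ as well as in $t$. If $r^H/h\to0$, the result is
\[
\MISE(h)=\tfrac14\mu_2^2\|\theta''\|^2\big(h^4+4\Lambda h_P^5/h\big)(1+o(1)).
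\]
This applies to $h_P$ and to $\Lambda^{1/5}h_P$, and the remaining assertions follow. \qed

\section*{Appendix C - Proof of Theorems \ref{th:boot} and \ref{th:select}}

Fix $\eta>0$. Call a random function $Y(h)$ \emph{negligible} if
\[
\sup_{m^{-2}\le h\le h_0}\frac{|Y(h)|}{\MISE(h)+m^\eta\eps}\xrightarrow{P}0,
\]
and \emph{$V$-negligible} if this holds with $V$ in place of $\MISE$. The second property implies the first. The use of high moments on a fine grid in Step 3 follows \citet{MH}.

\emph{Step 1: decompositions.} Put $\beta_h=\theta_h-\theta$ and
\[
F_h(u,v)=\int\omega(z)k_h(z,u)k_h(z,v)\,dz,\qquad M_h(u,v)=\frac{\omega(Z(u))}{g(Z(u))}\,k_h(Z(u),v).
\]
Both kernels are bounded by $Ch^{-1}1_{\mathcal S_h}$. By (A.5), $ED_h=0$. Hence
\[
\|e_h\|^2=\frac1{m^2}\iint F_h\,d\tX\,d\tX,\qquad \|D_h\|^2=\frac1{m^2}\iint s(u)s(v)F_h(u,v)\,d\tX\,d\tX .
\]
In particular,
\begin{equation}\label{Vbound}
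V(h)=\frac1{m^2}\Big\{\int F_h(u,u)\lambda(u)\,du+\iint F_hc_2\Big\}\le\frac{Ca(h)}{mh},
\end{equation}
a bound that does not use (A.5). Define also
\begin{gather*}
Q_h=\frac1{m^2}\iint\{1-s(u)s(v)\}M_h(u,v)\,d\tX\,d\tX,\\
\ell_1(h)=\langle\beta_h,e_h\rangle,\qquad \ell_2(h)=\frac1m\tX\big((\omega\beta_h/g)\circ Z\big).
\end{gather*}
Then
\begin{equation}\label{ise}
\ISE(h)-\MISE(h)=2\ell_1(h)+\|e_h\|^2-V(h).
\end{equation}

Next, $m^{-2}\mathrm{CV}(h)=\|\hat\theta_h\|^2-2T_h$, where $T_h$ is defined like $Q_h$ with $X$ in place of $\tX$. Substitute $X=\lambda\,du+\tX$ in $T_h$. By (A.5), the integral of $s(u)s(v)M_h(u,v)$ against $\lambda$ in either variable is zero. Therefore
\[
T_h=\langle\theta_h,\theta\rangle+\langle e_h,\theta\rangle+m^{-1}\tX\big((\omega\theta_h/g)\circ Z\big)+Q_h .
\]
With $T_0=\|\theta\|^2+2m^{-1}\tX((\omega\theta/g)\circ Z)$, which does not depend on $h$, we obtain
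\begin{equation}\label{cv}
m^{-2}\mathrm{CV}(h)+T_0=\ISE(h)-2\ell_2(h)-2Q_h .
\end{equation}

\emph{Step 2: dependence across the cut.} The factor $1-s(u)s(v)=|s(u)-s(v)|$ vanishes on the diagonal. Hence
\begin{equation}\label{cut}
\big|E\|D_h\|^2-V(h)\big|+|EQ_h|\le\frac{C\,\Theta(h)}{mh},\qquad \Theta(h)=\iint_{\mathcal S_h}|s(u)-s(v)|\,w(u,v)\,du\,dv .
\end{equation}
We always have $\Theta(h)\le2|W|a(h)$. Given $\chi>0$, choose a uniformly continuous $s_0$ with $|s_0|\le1$ and $\int_W|s-s_0|\le\chi$. Choose $\delta$ such that $|s_0(u)-s_0(v)|\le\chi$ when $|u-v|\le\delta$. By the symmetry of $w$ and $\mathcal S_h$,
\[
\Theta(h)\le(2+|W|)\chi\,a(h)+2\iint_{\mathcal S_h}1_{\{|u-v|>\delta\}}w .
\]
By (A.6), $\Theta(h)=o(a(h))$ along every sequence $h\to0$, and therefore uniformly for $h\le m^{-\eta/2}$. In that range \eqref{cut} is $o(V(h))$, by (A.7). For $h>m^{-\eta/2}$ it is $O(m^{\eta/2}\eps)$. So the left side of \eqref{cut} is $V$-negligible.

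\emph{Step 3: fluctuations.} Let $Y(h)$ be any of $\|e_h\|^2$, $\|D_h\|^2$ and $Q_h$, minus its mean. Lemma \ref{lem:mom}(ii) and (A.7) give
\[
\|Y(h)\|_q\le C_q\{(\eps V(h))^{1/2}+\eps^{1/2}V(h)+\eps\}\le C_qm^{-\eta_1}\{V(h)+m^\eta\eps\},
\]
where $\eta_1=\min(\eta,\eta_0)/2$.

Each $\ell_i(h)$ has the form $m^{-1}\tX(\varphi)$ with $|\varphi|\le C$ and $\int\varphi^2\le CB(h)$. For $\ell_1$ we have $\varphi=(\{K_h*(\omega\beta_h)\}/g)\circ Z$, and the bound follows from Young's inequality. Lemma \ref{lem:mom}(i) then gives
\[
\|\ell_i(h)\|_q\le C_qm^{-\eta_1}\{B(h)+m^\eta\eps\}.
\]

Take a grid of spacing $m^{-8}$ in $[m^{-2},h_0]$ and an even $q>8/\eta_1$. Markov's inequality and a union bound give the required convergence on the grid. On the whole interval, $K_h\le Cm^2$, and $h\mapsto K_h(x)$ has Lipschitz constant at most $Cm^4$. Hence $Y$, $\ell_1$, $\ell_2$, $B$ and $V$ have Lipschitz constants at most $Cm^6(1+N/m)^2$; for the means we use $E(1+N/m)^2=O(1)$. Moving to the nearest grid point therefore costs $O_P(m^{-2})=o_P(\eps)$. So the three functions $Y$ are $V$-negligible, and $\ell_1$ and $\ell_2$ are negligible.

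\emph{Step 4: the bootstrap.} By Steps 2 and 3, $\|D_h\|^2-V(h)$ is $V$-negligible. This is the first assertion of Theorem \ref{th:boot}.

For the second, let $I_1=I_0+[-h_0,h_0]$. Uniformly on $I_1$ we have $E\tilde\theta_b''\to\theta''$, and $\Var\tilde\theta_b''\le C\eps b^{-5}\to0$ by Lemma \ref{lem:mom}(i). Hence $\psi=\tilde\theta_b-\theta$ satisfies $\int_{I_1}(\psi'')^2=o_P(1)$. Taylor's formula with integral remainder and Minkowski's inequality give
\[
\|K_h*\psi-\psi\|^2\le Ch^4\int_{I_1}(\psi'')^2\qquad\text{for all }h\le h_0 .
\]
Since $B(h)\ge ch^4$, it follows that $\|K_h*\tilde\theta_b-\tilde\theta_b\|^2=B(h)(1+o_P(1))$ uniformly in $h$. Thus $\MISE^*-\MISE$ is negligible.

\emph{Step 5: the selectors.} By \eqref{ise}, \eqref{cv} and Steps 2 and 3, both $\ISE-\MISE$ and $m^{-2}\mathrm{CV}+T_0-\MISE$ are negligible. Since $N/m\to1$ in probability, the interval $[1/N,h_0]$ is non-empty and contained in $[m^{-2},h_0]$ with probability tending to one. Suppose that $\hat h$ minimises over this interval a function that differs negligibly from $\MISE$. Then there is $\delta_m=o_P(1)$ such that
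\[
(1-\delta_m)\MISE(\hat h)\le(1+\delta_m)\MISE(h)+2\delta_mm^\eta\eps\qquad\text{for all }h\in[1/N,h_0].
\]
This is \eqref{oracle}, for both selectors. The version for $\ISE$ follows because $\ISE-\MISE$ is negligible. \qed

\section*{Appendix D - Proof of Propositions \ref{pr:sharp} and \ref{pr:models}}

\begin{proof}[Proof of Proposition \ref{pr:sharp}]
Take $W=(0,1)^d$, $Z(u)=u_1$, $I_0=[1/3,2/3]$, $\omega=1_{I_0}$ and $h_0=1/10$. Let $m=n^5$ and $\sigma^2=An/m$, where $A\ge4$ is a constant to be chosen. Let $Y$ be the step function equal to $Y_j$ on $((j-1)/n,j/n]$, where $Y_1,\dots,Y_n$ are independent gamma variables with mean $1$ and variance $\sigma^2$.

Consider the Cox process driven by $mY(u_1)$. It has $\theta=1$. Its factorial cumulant density is $c_k=(k-1)!\,m(An)^{k-1}$ when all the points lie in one strip, and zero otherwise. So (A.3) holds with $w=An$ on pairs in the same strip and $w=0$ elsewhere, and $a=1+A$. Condition (A.7) holds because $c_2\ge0$. If $d=1$, then (A.6) holds. If $d=2$, then (A.5) holds, with the cut at $u_2=1/2$.

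Suppose that a selector satisfies \eqref{oracle} for this sequence. Here $B=0$ and $\MISE(h)\asymp1/(mh)$. Taking $\eta=1/20$ gives $P(\hat h\ge n^{-1/4})\to1$.

By the inequalities of Chebyshev and Kolmogorov, the following also hold with probability tending to one:
\[
\sup|Y-1|\le\tfrac12,\quad \int_0^1(Y-1)^2\le2\sigma^2,\quad \|Y-1\|^2\ge0.3\sigma^2,\quad \sup_z\Big|\int_0^z(Y-1)\Big|\le\sigma n^{-1/3}.
\]
We can therefore fix realisations of $Y$ with these four properties for which $P(\hat h\ge n^{-1/4}\mid Y)\to1$. Given these realisations the processes are Poisson. They satisfy (A.2), (A.3), (A.6) and (A.7) with $w=0$, and also (A.5) if $d=2$. We compute their risks with $\theta=Y$. The exact normalisation only multiplies all the risks by a common factor between $4/9$ and $4$.

For $h\ge n^{-1/4}$, integration by parts gives $|K_h*(Y-1)|\le C\sigma n^{-1/12}$ on $I_0$. Hence $\MISE(h)\ge\sigma^2/4$ for large $n$. For $h=A^{-1/2}/n$, the bias vanishes except within distance $h$ of a jump of $Y$, so
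\[
\MISE(h)\le2h\sum_j(Y_{j+1}-Y_j)^2+\frac C{mh}\le C'A^{-1/2}\sigma^2,
\]
with $C'$ independent of $A$. Choose $A$ so that this is at most $\sigma^2/8$. Since $\sigma^2=Am^{-4/5}$, inequality \eqref{oracle} with $\eta=1/20$ fails for the Poisson sequence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:models}]
(a) Take a Borel injection $\iota:W\to[0,1]$. Let $\mu(z)$ be the smallest median of $\iota(U)$ given $Z(U)=z$. Put $s(u)=1$ if $\iota(u)\le\mu(Z(u))$, and $s(u)=-1$ otherwise. In the absence of atoms, $s(U)$ has conditional mean zero, which is (A.5).

In case (S) the conditional law is $P_z$, by the coarea formula, and it has no atoms for $d\ge2$. In case (G), apply the argument for \eqref{fourier} to the slices of $W$ with fixed first coordinate. The exponent becomes $(d-1)/H>1$. So, almost surely, almost every slice has an occupation density in $L^2$. Then $(U_1,Z(U))$ has a joint density, and again there are no conditional atoms.

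(b) The first term of \eqref{var} is at least $c/(mh)$, because $\theta\ge c$ on $I$.

In situation (i) we have $a=O(1)$. The integral in (A.6) is $O(r/\delta)$, so (A.6) holds. The inequality $2k_h(z,u)k_h(z,v)\le k_h(z,u)^2+k_h(z,v)^2$ shows that the negative part of $c_2$ removes at most a fraction $1-c$ of the first term of \eqref{var}. This proves (A.7). If $B(h)\ge ch^4$, then $\inf_h\MISE(h)\ge cm^{-4/5}\ge cm^{1/5}\eps$.

In situation (ii), cover $\overline W\cap Z^{-1}(I)$ by finitely many cubes, on each of which some partial derivative of $Z$ is bounded away from zero. Fubini's theorem gives, for all $u$, $z$ and $x>0$,
\[
|\{v\in W_I:|v-u|\le x,\ |Z(v)-z|\le2h\}|\le Cx^{d-1}\min(x,h).
\]
Consider the shells $2^{j-1}r<|v-u|\le2^jr$ for $j\ge1$, and the ball of radius $r$ for $j=0$. The $j$th of these contributes at most $C\tau2^{-j}\min(1,h/r)$ to $a(h)$. Put $\tilde a(h)=1+\tau\min(1,h/r)$. Then $a(h)\le C\tilde a(h)$, and the integral in (A.6) is at most $C(r/\delta)\tilde a(h)$.

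For the lower bound, divide $\R^d$ into cubes of side $cr$, small enough that $\gamma((v-u)/r)\ge c$ within each cube. Let $n_z$ be the number of cubes on which $k_h(z,\cdot)$ has positive integral. Since $\int_Wk_h(z,u)\,du=1$ and $c_2\ge0$, the Cauchy--Schwarz inequality shows that the second term of \eqref{var} is at least $c\tau/(mr^dn_z)$.

There are $O(r^{-d})$ cubes that meet $W$. As $Z$ is Lipschitz on $\overline W$, each is counted only for $z$ in a set of length $O(h+r)$. Hence $\int_{I_0}n_z\,dz\le Cr^{-d}(h+r)$, and
\[
\int\frac{\omega(z)}{n_z}\,dz\ge\frac{(\int\omega^{1/2})^2}{\int_{I_0}n_z\,dz}\ge\frac{cr^d}{h+r}.
\]
It follows that
\[
V(h)\ge\frac c{mh}+\frac{c\tau}{m(h+r)}\ge\frac{c\,\tilde a(h)}{mh}.
\]
Together with \eqref{Vbound}, this shows that $a(h)\asymp\tilde a(h)$, and (A.6) and (A.7) follow. Finally, if $B(h)\ge ch^4$, then
\[
\MISE(h)\ge c\Big(h^4+\frac\eps{h+r}\Big)\ge c\,\eps\min(\eps^{-1/5},r^{-1})\ge cm^{\eta_0/5}\eps .\qedhere
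\]
\end{proof}

\end{document}
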